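# The Sample Complexity of Directed Delayed Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the guarantee for Directed Delayed Q-learning (Oh and Iyengar, 2018) can be improved. Let $H=1/(1-\gamma)$. The bound stated for the algorithm is $\widetilde O(SAH^8/\epsilon^4)$. We prove a lower bound of $\Omega(SAH^5/\epsilon^2)$ that no choice of $E$-value bonus avoids, and we show that the algorithm attains it, up to logarithms, when the bonus is small. Without early updates the sample complexity is $\widetilde\Theta(SAH^6/\epsilon^3)$, which also settles the rate of the original Delayed Q-learning. The restriction on the bonus is needed: with its published size, the algorithm makes infinitely many mistakes on a deterministic MDP with three states.

## 1. Introduction

A reinforcement learning agent has to try actions whose value it does not know, and an exploration method is judged by how many mistakes it makes along the way. Upper bounds on this number are the usual basis for comparing methods. When a method combines several ideas, however, a loose upper bound cannot tell us which of them matters.

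Directed Delayed Q-learning (Oh and Iyengar, 2018) adds two ideas to Delayed Q-learning (Strehl et al., 2006). The first is a bonus computed from $E$-values, which propagate visit counts along trajectories (Choshen et al., 2018). The second is interval estimation (Strehl, 2007), which allows an update before a batch of samples is complete. Oh and Iyengar include the second for its empirical benefit and state the same bound with and without it.

We compute the worst-case effect of each idea. Early updates improve the sample complexity by a factor of $1/(\epsilon(1-\gamma))$, up to logarithms. The $E$-value bonus gives no further polynomial improvement, whatever its scale, discount factor or monotone transformation. At its published size it can prevent the agent from ever acting near-optimally, so Theorem 1 of Oh and Iyengar needs a correction. Our upper bound supplies one.

## 2. Preliminaries

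### 2.1 Markov decision processes

We consider MDPs with $S$ states, $A$ actions, transition kernel $P$, rewards in $[0,1]$ with means $\bar r(s,a)$, and discount factor $\gamma\in[1/2,1)$. We write $H=1/(1-\gamma)\ge 2$. The optimal value functions are $V^*$ and $Q^*$.

An algorithm generates a stream $s_1,a_1,r_1,s_2,\dots$. Let $\mathbb E_t$ denote expectation given this stream up to $(s_t,a_t)$. The value of the algorithm at time $t$ is $W_t=\mathbb E_t\sum_{k\ge0}\gamma^k r_{t+k}$.

### 2.2 Sample complexity

**Definition 1** (Kakade, 2003). Timestep $t$ is a *mistake* if $W_t<V^*(s_t)-\epsilon$. The total number of mistakes is $N_\epsilon$. A sample complexity bound is a bound on $N_\epsilon$ that holds with probability at least $1-\delta$ on every MDP.

An algorithm is PAC-MDP if it has such a bound polynomial in $S,A,H,1/\epsilon$ and $\ln(1/\delta)$.

### 2.3 Previous sample complexity results

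Every algorithm has sample complexity $\Omega(SAH^3/\epsilon^2)$ (Lattimore and Hutter, 2012). Delayed Q-learning achieves $\widetilde O(SAH^8/\epsilon^4)$ (Strehl et al., 2006, 2009). The closest result to ours is due to Dong et al. (2019), who show that Delayed Q-learning needs order $\epsilon^{-3}$ mistakes on MDPs of constant size. That result leaves the exponents of $\epsilon$ and $H$ undetermined and does not cover early updates or $E$-values.

Other model-free algorithms achieve $\widetilde O(SAH^7/\epsilon^2)$ (Dong et al., 2019) and $\widetilde O(SAH^{5.5}/\epsilon^2)$ (Zhang et al., 2020). The latter is the best published model-free bound we know that holds for every $\epsilon$. Zhang et al. also reach $\widetilde O(SAH^3/\epsilon^2)$ when $\epsilon\le1/\mathrm{poly}(S,A,H)$. Chen et al. (2026) reach that rate for every $\epsilon$ in the different setting of a generative model.

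We borrow two ideas from this work. Bounding mistakes by a sum of clipped Bellman residuals is due to Zhang et al. (2020). Multiplying mistakes through a rarely taken transition appears in Lattimore and Hutter (2012) and Dong et al. (2019).

### 2.4 $E$-values

An $E$-value is an action-value estimate for a copy of the MDP with zero rewards and discount factor $\gamma_E\in(0,1)$. It starts near one and decays with experience. Oh and Iyengar convert it to the bonus
$$\beta(e)=\lambda/\sqrt{\log_\eta e},\qquad \lambda\ge0,\quad \eta\in(0,1).$$
This function is nondecreasing on $(0,1)$. Since $u\mapsto u^{-1/2}$ is convex,
$$\beta(e)-\beta(\gamma_E e)\ \text{ is nondecreasing in } e. \tag{1}$$

## 3. Directed Delayed Q-learning

The algorithm has three further parameters: a threshold $\epsilon_1\in(0,1)$, a maximum delay $m\ge1$ and a confidence width $\rho\ge0$. It keeps tables $Q$ and $E$, initialized to $H$ and $1-\epsilon_1$. Put
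$$Q'=Q+\beta(E),\qquad V(s)=\max_aQ(s,a),\qquad G(s)=\max_aE(s,a).$$
A subscript $t$ denotes a table at the start of timestep $t$. The agent plays an action maximizing $Q'_t(s_t,\cdot)$. We break ties toward the lowest-numbered action; the upper bounds do not use this convention.

### 3.1 Update criteria

Successive visits to a pair $(s,a)$ are grouped into *attempts*. After the $n$-th visit of an attempt, let $\tilde Q$ and $\tilde E$ be the averages of $r_t+\gamma V_t(s_{t+1})$ and $\gamma_EG_t(s_{t+1})$ over its $n$ visits. The algorithm tests whether
$$Q'(s,a)-\Big(\tilde Q+\frac{\rho}{\sqrt n}+\beta(\tilde E)\Big)\ge\epsilon_1. \tag{2}$$
If so, the attempt *succeeds* and ends with the *update* $Q(s,a)\leftarrow\tilde Q+\rho/\sqrt n$, $E(s,a)\leftarrow\tilde E$. If (2) does not hold at $n=m$, the attempt *fails*.

The next visit opens a new attempt, with one exception. After a failed attempt, visits are *ignored* as long as no pair has been updated since the first visit of that attempt. This is the LEARN rule of Strehl et al. (2009), which Oh and Iyengar say they follow. Their printed pseudocode resets a time stamp just before testing it. Our upper bounds use the rule stated here, and our negative results hold under either reading.

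The *fully delayed version* tests (2) only at $n=m$. With $\lambda=0$ and $\rho=\epsilon_1\sqrt m$, it is Delayed Q-learning.

In both versions $Q\ge0$, and each update lowers $Q'(s,a)$ by at least $\epsilon_1$. Hence there are finitely many updates. We write
$$e_k=\gamma_E^k(1-\epsilon_1),\qquad \beta_k=\beta(e_k),\qquad \theta=\epsilon_1+\rho/\sqrt m .$$
Every bonus lies in $[0,\beta_0]$. The *published parameters*, those in the proof of Oh and Iyengar's Theorem 1, are
$$\epsilon_1=\frac{\epsilon}{4H},\qquad \rho=\epsilon_1\sqrt m,\qquad \eta=1-\epsilon_1,\qquad \lambda=\epsilon_1\sqrt{\log_\eta\epsilon_1},$$
with $\gamma_E$ arbitrary and $m$ equal to $H^2/(2\epsilon_1^2)$ times a logarithmic factor exceeding one.

### 3.2 Main theoretical results

All proofs are in the Appendix. The first result limits what tuning can achieve.

**Theorem 1.** *Let $S\ge3$, $A\ge2$ and $0<\epsilon\le H/200$. Fix any parameters for which $\theta\le2\epsilon/H$ or $\beta_0\le\theta/2$. There is an MDP with $S$ states and $A$ actions on which, with probability at least $1/3$, Directed Delayed Q-learning has*
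$$N_\epsilon\ \ge\ \frac{S(A-1)H^3\max\{\rho,H/8\}^2}{512\,\epsilon^2}\ =\ \Omega\Big(\frac{SAH^5}{\epsilon^2}\Big).$$
*If $\theta\le2\epsilon/H$ and $\rho\ge H/8$, the probability can be made arbitrarily close to one, and $\beta$ may be any nonnegative nondecreasing function.*

The published $\epsilon_1,m,\rho$ satisfy both conditions in the last sentence. The lower bound is attained with the choices
$$\epsilon_1=\frac{\epsilon}{8H},\quad L=3\ln\frac{SAH}{\epsilon_1\delta},\quad m=\Big\lceil\frac{H^2L}{\epsilon_1^2}\Big\rceil,\quad \rho=\epsilon_1\sqrt m,\quad \beta_0\le\frac{\epsilon_1}{2}. \tag{3}$$
For $\eta=1-\epsilon_1$, the last condition reads $\lambda\le\epsilon_1/2$.

**Theorem 2.** *Let $0<\epsilon\le H$ and $\delta\in(0,1)$, and assume (3). On every MDP, with probability at least $1-\delta$, Directed Delayed Q-learning has*
$$N_\epsilon=O\Big(\frac{SAH^5L}{\epsilon^2}\,\ln\frac{2H}{\epsilon}\Big).$$

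Under (3) we have $\rho^2\ge H^2L$, so Theorems 1 and 2 differ only by a factor $O(\ln(2H/\epsilon))$. Theorem 2 also improves on the $H^{5.5}$ bound of Section 2.3. For the fully delayed version, our bounds match up to a constant.

**Theorem 3.** *Under the assumptions of Theorem 2, on every MDP and with probability at least $1-\delta$, the fully delayed version has*
$$N_\epsilon=O\big(SAH^2m/\epsilon\big)=O\big(SAH^6L/\epsilon^3\big).$$
*Conversely, let $S\ge3$, $A\ge2$ and $\epsilon\le H/32$. There is an MDP on which, for any parameters, it has $N_\epsilon\ge(S-2)(A-1)H^2m/(128\epsilon)$ with probability at least $1-\exp(-m/12)$.*

The last result shows that the condition on $\beta_0$ cannot be dropped.

**Theorem 4.** *Fix $\gamma$, $\gamma_E$ and $\delta$. For every sufficiently small $\epsilon$, there is a deterministic MDP with three states and two actions on which Directed Delayed Q-learning with the published parameters has $N_\epsilon=\infty$. The same conclusion holds for the parameters (3) if their last condition is replaced by $\lambda=30\epsilon$ and $\gamma_E=\eta=1-\epsilon_1$.*

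In the second case $\beta_0=240H\epsilon_1$. For fixed $\gamma$, the bonus allowed in (3) is therefore within a constant factor of the largest that works for all $\gamma_E$.

## 4. Examples

**The chain.** The states are $1,\dots,S$, and the agent starts at $1$. Action 1 pays $2\epsilon/H$ and the other actions pay zero. Every action moves from $i<S$ to $i+1$ with a small probability $p$ and otherwise stays. State $S$ is absorbing.

This is the main example for Theorem 1. A large bonus makes the beginning of a run hard to follow, so we read the run backward from its end. The last $\lceil H\rceil$ updates of every action turn out to require $\Omega(H^2\rho^2/\epsilon^2)$ samples on average, whatever the bonus.

**The hub.** The agent starts at a state $w$, where every action pays 1. It stays there with probability $1-p$ and otherwise moves to a uniformly random state among $x_1,\dots,x_{S-2}$. At $x_i$, action $A$ pays 1 and returns to $w$, while the other actions pay zero and lead to a state $z$. At $z$ every action pays zero, and the agent returns to $w$ with probability $1-\gamma$ and otherwise stays.

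This is the example for Theorem 3. The fully delayed version must try each bad action $m$ times, and it is making mistakes while it waits to do so.

**The abandoned action.** The agent starts at $x$ in the following deterministic MDP. Each entry gives the reward and the next state.

| State | Action 1 | Action 2 |
|---|---|---|
| $x$ | $1$, to $x$ | $1-\Delta$, to $y$ |
| $y$ | $0$, to $z$ | $1$, to $x$ |
| $z$ | $1$, to $x$ | $1$, to $x$ |

This is the example for Theorem 4. The agent abandons $(y,1)$ while its $E$-value is still large. Because $E$-values are backed up with a maximum, that value remains in $G(y)$ and attracts the agent to the inferior action $(x,2)$ forever.

The example locates the gap in the published proof. Lemma 1 of Oh and Iyengar drops the bonus of the target from an inequality. Their $\lambda$ makes that bonus at most $\epsilon_1$ only when the $E$-value is at most $\epsilon_1$, and $E$-values need not become that small.

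## 5. Conclusion

Directed Delayed Q-learning with a small bonus has sample complexity $\widetilde\Theta(SAH^5/\epsilon^2)$, against $\widetilde\Theta(SAH^6/\epsilon^3)$ for Delayed Q-learning. The gain comes from early updates. These are worst-case statements, and they are consistent with the benefit of $E$-values that Oh and Iyengar observe on their chain tasks.

Two cases remain open: the logarithmic factor between Theorems 1 and 2, and tunings with both $\theta>2\epsilon/H$ and $\beta_0>\theta/2$. The latter also lie outside the published analysis.

## Appendix A. Analysis

### A.1 The lower bound

We begin with MDPs that have one state, and omit the state from the notation. In Lemmas 1 and 2, $\beta$ is any nonnegative nondecreasing function.

**Lemma 1.** *Run the algorithm on a one-state MDP with deterministic rewards in $[0,\Delta]$. Every attempt occupies consecutive timesteps. After finitely many updates an attempt fails, and the tables never change again. Let $g$ be the final value of $G$, and let $B=\beta(\gamma_Eg)$. Then $Q\le Q'-B$ at all times, and the final tables satisfy*
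$$\max_aQ'(a)-B<H(\Delta+\theta).$$

*Proof.* The chosen action changes only after an update, so attempts occupy consecutive timesteps. There are finitely many updates, so some attempt fails. Its action is then played, and ignored, forever.

An update sets $E(a)$ to $\gamma_EG$, so $G$ is nonincreasing. Every $E$-value ever held is therefore at least $\gamma_Eg$, which gives $Q\le Q'-B$.

Let $q$ be the final value of $\max_aQ'(a)-B$. During the failed attempt $V\le q$, and the failure of (2) at $n=m$ gives $q<\Delta+\gamma q+\theta$. ∎

**Lemma 2.** *In Lemma 1, suppose that $\Delta,\theta\le2\epsilon/H$, that $12\epsilon<H$ and that $\rho\ge24\epsilon$. Let $J=\lceil H\rceil$. Every action is updated at least $J$ times, and its last $J$ successful attempts have total length at least $J^3\rho^2/(256\epsilon^2)$.*

*Proof.* Fix an action $a$ and number its updates backward from the last. Suppose that update $j$ uses $n_j$ samples, changes $Q'(a)-B$ from $q_j$ to $q_{j-1}$, and changes $Q(a)$ from $v_j$ to $v_{j-1}$. Thus $q_0$ and $v_0$ are the final values. By Lemma 1, $0\le v_j\le q_j$ and $q_0<4\epsilon$.

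Put $u_j=\rho/\sqrt{n_j}$. During attempt $j$ we have $V\ge v_j$, and the reward is nonnegative. The update rule therefore gives
$$u_j\le v_{j-1}-\gamma v_j. \tag{4}$$

We show by induction on $k\le J$ that $a$ has at least $k$ updates and that $q_k\le12\epsilon$. This holds for $k=0$. Assume it holds up to $k-1$. Initially $Q'(a)-B\ge H>q_{k-1}$, so update $k$ exists.

For $j\le k$, (4) gives $u_j\le12\epsilon\le\rho/2$, so $n_j\ge4$. Summing (4) and using $k-1<H$,
$$\sum_{j=1}^ku_j\le v_0+(1-\gamma)\sum_{j=1}^{k-1}v_j\le16\epsilon. \tag{5}$$
The averages $\tilde Q$ and $\tilde E$ are constant during an attempt, and (2) did not hold after $n_j-1$ samples. Hence
$$q_j-q_{j-1}<\epsilon_1+\frac{\rho}{\sqrt{n_j-1}}-\frac{\rho}{\sqrt{n_j}}\le\epsilon_1+\frac{u_j}{4}.$$
Since $J\le3H/2$ and $\epsilon_1\le2\epsilon/H$, we obtain $q_k\le4\epsilon+3\epsilon+4\epsilon\le12\epsilon$. This completes the induction.

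Finally, convexity of $u\mapsto u^{-2}$ and (5) with $k=J$ give
$$\sum_{j\le J}n_j=\rho^2\sum_{j\le J}u_j^{-2}\ge \frac{J^3\rho^2}{(16\epsilon)^2}.\qquad∎$$

*Proof of Theorem 1.* There are three cases. An example with fewer than $S$ states is padded with unreachable states.

**Case 1: $\theta\le2\epsilon/H$ and $\rho\ge H/8$.** Use the chain, in which $V^*=2\epsilon$ everywhere. Lemma 2 applies to the one-state MDP with the same rewards. Let $T$ be the time at which its failed attempt ends; $T$ does not depend on $p$.

All states of the chain are reached almost surely. With probability at least $1-STp$, the first $T$ transitions from every state are self-loops. On this event, the first $T$ steps in each state reproduce the one-state run.

Consider a timestep in that run at which at least $J$ plays of a zero-reward action remain in the current attempt. Given the history, the next $J$ rewards are all zero with probability at least $(1-p)^J$. Since $\gamma^J<0.4$, for small $p$ we have
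$$V^*(s_t)-W_t\ge(1-p)^J\,2\epsilon\,(1-\gamma^J)>\epsilon .$$
An attempt of length $n$ contains at least $n-J$ such timesteps. By Lemma 2, each of the $S(A-1)$ zero-reward pairs accounts for at least
$$\frac{J^3\rho^2}{256\epsilon^2}-J^2\ge\frac{H^3\rho^2}{512\epsilon^2}$$
mistakes. Taking $p$ small proves this case and the last sentence of the theorem.

**Case 2: $\theta\le2\epsilon/H$ and $\rho<H/8$.** Use three states $x,y,z$, starting at $z$. All actions pay zero at $z$ and 1 at $y$. From either state the agent moves to $x$ with probability $p$ and otherwise stays. At $x$, action 1 pays zero and leads to $y$ or $z$ with equal probability. The other actions pay $1/5$ and stay at $x$. For small $p$,
$$V^*(x)\ge\frac{\gamma}{2(1-\gamma+\gamma p)}>\frac H5+\epsilon .$$

For small $p$, the following event has probability at least $1/3$: the run of Lemma 1 finishes at $z$ before the agent leaves, and the first play of $(x,1)$ leads back to $z$. Work on this event, and take $g$ and $B$ from that run. Lemma 1 with $\Delta=0$ gives $V(z)<2\epsilon$ and $\beta(g)-B<2\epsilon$.

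On first reaching $x$, the agent plays action 1. This single sample satisfies (2), and the update leaves
$$E(x,1)=\gamma_Eg,\qquad Q'(x,1)<2\epsilon+H/8+B.$$
For $a\neq1$, induction on updates gives $Q(x,a)\ge H/5$. Until $(x,1)$ is played again, we also have $E(x,a)\ge\gamma_E^2g$. By (1),
$$B-\beta(\gamma_E^2g)\le\beta(g)-B<2\epsilon .$$
Therefore $Q'(x,a)>H/5+B-2\epsilon>Q'(x,1)$, and $(x,1)$ is never played again. The agent almost surely returns to $x$ and stays there with $W_t=H/5$. Thus $N_\epsilon=\infty$.

**Case 3: $\theta>2\epsilon/H$ and $\beta_0\le\theta/2$.** Choose $\Delta$ with $\epsilon/H<\Delta<\min\{1,\theta/2\}$. Use one state, in which action 1 pays $1-\Delta$ and the others pay 1. The agent starts with action 1, and the left side of (2) is at most $\Delta+\beta_0-\rho/\sqrt m<\epsilon_1$. No update ever occurs, so every timestep loses $H\Delta>\epsilon$. ∎

### A.2 The upper bound

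Assume (3). Lemmas 3 and 4 apply to both versions of the algorithm.

Since all bonuses lie in $[0,\epsilon_1/2]$, each update lowers $Q(s,a)$ by at least $\epsilon_1/2$. Thus $Q_t$ and $V_t$ are nonincreasing and lie in $[0,H]$, and each pair has at most $\kappa=2H/\epsilon_1$ updates. The choice of action gives
$$Q_t(s_t,a_t)\ge V_t(s_t)-\epsilon_1/2. \tag{6}$$

Put $\sigma=\frac72\epsilon_1$, and define the Bellman residual
$$b_t(s,a)=Q_t(s,a)-\bar r(s,a)-\gamma\sum_{s'}P(s'|s,a)V_t(s'),\qquad b_t=b_t(s_t,a_t).$$
An *epoch* of $(s,a)$ is a maximal time interval on which $Q_t(s,a)$ is constant. Its visits to $(s,a)$ consist of failed attempts, ignored visits and at most one further attempt. Within an epoch, $b_t(s,a)$ is nondecreasing.

**Lemma 3.** *With probability at least $1-\delta/2$, the following hold.*

*(a) For all $t,s,a$, we have $0\le b_t(s,a)\le H$ and $Q_t(s,a)\ge Q^*(s,a)$.*

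*(b) If (2) is tested after the visits $t_1,\dots,t_n$ of an attempt and does not hold, then $\sum_{i\le n}b_{t_i}\le2\rho\sqrt n+\frac32\epsilon_1n$. In particular, the residuals of a failed attempt sum to at most $\sigma m$.*

*(c) Ignored visits have $b_t\le\sigma$. In each epoch, at most one failed attempt contains a visit with $b_t>\sigma$.*

*Proof.* Some update occurs between the starts of any two successive attempts of a pair. Each pair therefore has at most $1+SA\kappa$ attempts.

The samples $r_t+\gamma V_t(s_{t+1})$ lie in $[0,H]$. Fix a pair, an attempt number and $n\le m$. Center the first $n$ samples of that attempt at their conditional means, using zero for samples never taken. By the Azuma–Hoeffding inequality, their sum exceeds $\rho\sqrt n$ in absolute value with probability at most $2\exp(-2\rho^2/H^2)\le2\exp(-2L)$.

Let $X=SAH/(\epsilon_1\delta)\ge16$. A union bound gives a total failure probability of at most
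$$2SA(1+SA\kappa)\,m\exp(-2L)\le36\,\delta\,X^{-3}\ln X\le\delta/2 .$$
Outside this event, after every visit of every attempt,
$$\Big|\,Q(s,a)-\tilde Q-\frac1n\sum_{i\le n}b_{t_i}\Big|\le\frac{\rho}{\sqrt n}, \tag{7}$$
where $Q(s,a)$ is the value held during the attempt.

(a) Residuals are at most $H$, start nonnegative and do not decrease within epochs. By (7), an updated value is at least the average of the expected backups at times $t_1,\dots,t_n$. This average dominates every later expected backup, since $V_t$ is nonincreasing. Hence residuals stay nonnegative. So $Q_t$ dominates its image under the Bellman optimality operator, and iterating that monotone operator gives $Q_t\ge Q^*$.

(b) If (2) does not hold, then $Q(s,a)-\tilde Q<\rho/\sqrt n+\frac32\epsilon_1$. Apply (7).

(c) By (b) and monotonicity, the residual is at most $\sigma$ at the first visit of a failed attempt. It is then at most $\sigma$ at all earlier visits of the epoch, so only the last failed attempt can contain a larger residual. At an ignored visit, the tables equal those at the first visit of the preceding failed attempt. ∎

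Next we convert residuals into mistakes. Let $d_t=(Q_t-Q^*)(s_t,a_t)$, and define the cost
$$c_t=\begin{cases}(b_t-\sigma)_+&\text{if } d_t<\epsilon,\\[2pt] b_t-\sigma-\dfrac{d_t}{4H}&\text{if } d_t\ge\epsilon.\end{cases}$$
The second case is not clipped at zero. This lets us use the stopping rule (2), which controls the sum of the residuals in an attempt but not the individual terms.

**Lemma 4.** *With probability at least $1-\delta$, the conclusions of Lemma 3 and inequality (7) hold, and*
$$N_\epsilon\le\frac{16H}{\epsilon}\Big(\sup_T\sum_{t\le T}c_t+2SH+4H^2\ln\frac2\delta\Big).$$

*Proof.* Define
$$U_t=Q_t(s_t,a_t)-W_t,\qquad Z_t=(U_t-\epsilon/2)_+,\qquad Y_t=Z_{t+1}+(V_t-V_{t+1})(s_{t+1}).$$
Since $Z_{t+1}\le V_{t+1}(s_{t+1})$, we have $Y_t\in[0,H]$.

The identity $W_t=\bar r(s_t,a_t)+\gamma\mathbb E_tW_{t+1}$ gives $U_t=b_t+\gamma\mathbb E_t[V_t(s_{t+1})-W_{t+1}]$. By (6), the expression in brackets is at most $Y_t+\epsilon_1/2+\epsilon/2$. Since $(1-\gamma)\epsilon/2=4\epsilon_1$,
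$$U_t-\epsilon/2\le b_t-\sigma+\gamma\mathbb E_tY_t .$$
Also $U_t\ge d_t$, because $W_t\le Q^*(s_t,a_t)$. So if $d_t\ge\epsilon$, then $Z_t=U_t-\epsilon/2\ge d_t/2$. In both cases of the definition of $c_t$, it follows that
$$\Big(1-\frac1{2H}\Big)Z_t\le c_t+\gamma\mathbb E_tY_t. \tag{8}$$

Let $\alpha=1/(4H)$. Convexity of the exponential and $1-\exp(-\alpha)\ge\alpha/(1+\alpha)$ give
$$\mathbb E_t\exp\Big(-\frac{\alpha Y_t}{H}\Big)\le\exp\Big(-\frac{\alpha\,\mathbb E_tY_t}{(1+\alpha)H}\Big).$$
Hence $\exp\big(\frac\alpha H\sum_{t\le T}(\frac{\mathbb E_tY_t}{1+\alpha}-Y_t)\big)$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, with probability at least $1-\delta/2$ it never exceeds $2/\delta$. In that case, for all $T$,
$$\sum_{t\le T}\mathbb E_tY_t\le(1+\alpha)\Big(\sum_{t\le T}Y_t+4H^2\ln\frac2\delta\Big).$$

Each $V_t(s)$ decreases by at most $H$ in total, so $\sum_{t\le T}Y_t\le\sum_{t\le T}Z_t+2SH$. Moreover $\gamma(1+\alpha)\le1-3/(4H)$. Summing (8) now yields
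$$\frac1{4H}\sum_{t\le T}Z_t\le\sum_{t\le T}c_t+2SH+4H^2\ln\frac2\delta .$$
Finally, by (6) and Lemma 3(a), every mistake has $U_t>\epsilon-\epsilon_1/2$ and hence $Z_t>\epsilon/4$. ∎

*Proof of Theorem 2.* Work on the event of Lemma 4. If an attempt reaches an $n$-th visit with $n\ge2$, then (2) did not hold after $n-1$ visits. Lemma 3(b) and $b_{t_n}\le H\le\rho$ give, for every $n\geq1$ that the attempt reaches,
$$\sum_{i\le n}b_{t_i}\le3\rho\sqrt n+\tfrac32\epsilon_1n. \tag{9}$$

Fix $T$ and a pair $(s,a)$. We bound the cost of its visits up to time $T$. The error $(Q_t-Q^*)(s,a)$ has a constant value $d\in[0,H]$ in each epoch, and the values in different epochs are at least $\epsilon_1/2$ apart.

There are at most $2\epsilon/\epsilon_1+1\le17H$ epochs with $d<\epsilon$. By Lemma 3(c), at most two attempts in each have positive cost. By (9) and $b_t\ge0$, each such attempt costs at most $\frac92\epsilon_1m$. These epochs cost at most $153H\epsilon_1m$ in total.

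Now take an epoch with $d\ge\epsilon$. Its ignored visits have nonpositive cost by Lemma 3(c). Each attempt that has failed by time $T$ has nonpositive total cost by Lemma 3(b). At most one other attempt has begun by time $T$. If it has $n$ visits by then, (9) bounds its cost by
$$3\rho\sqrt n-\frac{nd}{4H}\le\frac{9H\rho^2}{d}.$$
Summing over these epochs,
$$\sum\frac1d\le\frac1\epsilon+\frac2{\epsilon_1}\ln\frac H\epsilon\le\frac2{\epsilon_1}\ln\frac{2H}\epsilon .$$
Since $\rho^2=\epsilon_1^2m$, they cost at most $18H\epsilon_1m\ln(2H/\epsilon)$ in total.

Sum over all pairs and apply Lemma 4. As $H\epsilon_1=\epsilon/8$ and $m=\Theta(H^4L/\epsilon^2)$, the additive terms there are absorbed. We get $N_\epsilon=O(SAHm\ln(2H/\epsilon))$, which is the stated bound. ∎

### A.3 The fully delayed version

*Proof of Theorem 3.* For the upper bound, work on the event of Lemma 4 and use $c_t\le(b_t-\sigma)_+\le b_t$. Fix a pair. Its costs come from three sources.

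- By Lemma 3(b) and (c), failed attempts cost at most $\sigma m$ per epoch.
- By (7), a successful attempt that lowers $Q(s,a)$ by $D$ costs at most $(D+2\epsilon_1)m$. These decreases sum to at most $H$.
- At most one attempt is never completed, and it costs at most $Hm$.

The pair therefore costs at most $\frac{11}2(\kappa+1)\epsilon_1m+2Hm\le19Hm$. Lemma 4 gives $N_\epsilon=O(SAH^2m/\epsilon)$.

For the lower bound, use the hub with $p=32\epsilon/H^2\le1/H$. Here $V^*(w)=H$. Action $A$ is played at $x_i$ only after every other action there has been updated. So the first $(A-1)m$ visits to each $x_i$ lead to $z$.

Let $K=\lceil(S-2)(A-1)m/2\rceil$. Consider a timestep at $w$ when the agent has left $w$ fewer than $K$ times. More than half of the states $x_i$ have then been visited fewer than $(A-1)m$ times. Hence the next departure leads to $z$ with probability more than $1/2$, independently of the time $\tau$ until the agent arrives at some $x_i$. This time satisfies
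$$\mathbb E\gamma^\tau=\frac{\gamma p}{1-\gamma+\gamma p}\ge\frac{pH}4 .$$
The expected discounted number of zero rewards in a trip through $z$ is $1+\gamma/(1-\gamma^2)\ge H/2$. Thus $H-W_t\ge pH^2/16=2\epsilon$, and the timestep is a mistake.

The number of such timesteps is the number of Bernoulli($p$) trials needed for $K$ successes. By the Chernoff bound, it exceeds $K/(2p)$ with probability at least $1-\exp(-K/6)$. Substituting $K$ and $p$ proves the claim. ∎

### A.4 The counterexample

**Lemma 5.** *Suppose that $\rho=\epsilon_1\sqrt m\ge1$ and*
$$\beta_0+\epsilon_1\le\tfrac12,\qquad 10\beta_0^3<\epsilon_1,\qquad 0<\Delta\le\beta_2-\beta_3-2H\epsilon_1 .$$
*Then, on the abandoned-action MDP, Directed Delayed Q-learning plays $(x,1)$ only finitely often.*

*Proof.* Here $V^*=H$ everywhere and $Q^*(s,a)=H-1+\bar r(s,a)$. Since the MDP is deterministic, induction on time gives two facts.

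- We always have $Q\ge Q^*$, and an update from $n$ samples leaves $Q(s,a)\ge Q^*(s,a)+\rho/\sqrt n$.
- Every $E$-value is nonincreasing. Indeed, an update replaces either $e_0$ or an average of $\gamma_EG(s')$ by an average of $\gamma_EG(s')$ over later times.

*Step 1: no pair at $z$ is ever updated.* Suppose that the first such update occurs at time $t$ and uses $n$ samples. Then $H+\beta_0\ge H+\rho/\sqrt n$. So $(y,1)$, the only way into $z$, was played at least $\rho^2/\beta_0^2$ times before $t$.

Before $t$, every sample of $(y,1)$ equals $\gamma H=H-1$. This pair is played only when $Q'(y,1)\ge Q'(y,2)\ge H$. The left side of (2) is then at least $1-\rho/\sqrt n-\beta_0$. So each of its attempts succeeds by visit $\lceil4\rho^2\rceil\le\min\{m,5\rho^2\}$.

Since $Q'(y,1)$ starts at $H+\beta_0$, and $\beta_0\ge\epsilon_1$ by the last hypothesis, at most $1+\beta_0/\epsilon_1\le2\beta_0/\epsilon_1$ attempts begin before $t$. The number of plays is thus at most $10\rho^2\beta_0/\epsilon_1<\rho^2/\beta_0^2$, a contradiction.

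It follows that, at all times,
$$G(z)=e_0,\qquad G(y)\ge E(y,1)\ge e_1,\qquad G(x)\ge E(x,2)\ge e_2. \tag{10}$$

*Step 2: no attempt of $(x,1)$ fails.* Suppose that one does. As $(x,1)$ is a self-loop, the attempt occupies consecutive timesteps and the tables are constant during it. For these tables put $g=G(x)$ and $q=Q'(x,1)-\beta(\gamma_Eg)$.

We claim that both $E$-values at $x$ are at least $\gamma_Eg$. This is clear for a pair that has never been updated. For $(x,1)$ it follows because $G(x)$ is nonincreasing. If $(x,2)$ has been updated, then by the tie-breaking rule so has $(x,1)$. In that case $g\le e_1$, and (10) gives $E(x,2)\ge e_2\ge\gamma_Eg$.

Since action 1 maximizes $Q'(x,\cdot)$, the claim gives $V(x)\le q$. The failure of (2) at $n=m$ then gives $q<1+\gamma q+2\epsilon_1$, that is,
$$q<H+2H\epsilon_1 .$$
On the other hand, the action attaining $G(x)$ has $Q'\ge H-\Delta+\beta(g)$. By (1) and (10),
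$$q\ge H-\Delta+\beta(g)-\beta(\gamma_Eg)\ge H-\Delta+\beta_2-\beta_3\ge H+2H\epsilon_1,$$
a contradiction.

Thus $(x,1)$ is updated at least once in every $m$ plays. There are finitely many updates, so there are finitely many plays. ∎

*Proof of Theorem 4.* Take $\Delta=2\epsilon$. The agent visits $x$ at least once in every three timesteps, and each play of $(x,2)$ has $W_t\le H-2\epsilon$. It therefore suffices to check the hypotheses of Lemma 5 as $\epsilon\to0$. Both parameter choices have $\rho=\epsilon_1\sqrt m\ge1$.

With the published parameters,
$$\beta_k=\epsilon_1\sqrt{\frac{\ln(1/\epsilon_1)}{\ln\frac1{1-\epsilon_1}+k\ln\frac1{\gamma_E}}}\;.$$
So $\beta_0\le\sqrt{\epsilon_1\ln(1/\epsilon_1)}$, and the first two displayed hypotheses hold for small $\epsilon$. The third requires $(\beta_2-\beta_3)/\epsilon_1\ge10H$. This ratio grows like $\sqrt{\ln(1/\epsilon_1)}$, so the requirement is met eventually, although for fixed $\gamma_E$ only at very small $\epsilon$.

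With the second parameter choice, $\beta_k=30\epsilon/\sqrt{k+1}$. The first two hypotheses again hold for small $\epsilon$. The third holds because $\beta_2-\beta_3>2.3\,\epsilon$, while $\Delta+2H\epsilon_1=2.25\,\epsilon$. ∎
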